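\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\OCP}{\mathbf{(OCP)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\by}{\mathbf{y}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Neumann control for the multidimensional wave equation: Glancing rays, infinite energy and the turnpike property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation in a smooth bounded domain of dimension $d\geq2$, steered between two states of finite energy by a Neumann boundary control. The objective functional combines the $L^2$ norm of the control with boundary or interior tracking terms. Such controls do not preserve the energy space, so the existing turnpike theory does not apply.

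We prove an exponential turnpike estimate for the control, the tracking term, and the energy weighted by the squared distance to the Neumann boundary. We assume controllability, observation of the rays, and conditions on their tangencies with that boundary. In a convex domain with positive curvatures, it suffices that the control region and the tracking region satisfy the geometric control condition. If the control acts on a convex obstacle with positive curvatures and the normal derivative is tracked on a fixed outer wall, controllability alone suffices.

The weight cannot be dropped. Suppose that each boundary component is either controlled, or fixed and tracked, that both parts satisfy the geometric control condition, and that tangent lines have contact of finite order. Then, for long horizons and generic initial data, the optimal state has infinite energy at a dense set of times in an initial interval.
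\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solutions stay close to an optimal steady state outside two transient layers. The notion comes from economics; see the survey \cite{TZ}. For partial differential equations, exponential estimates were obtained in \cite{PZ} and extended to abstract evolution equations in \cite{TZZ,GSS,NT}.

Gugat, Tr\'elat and Zuazua \cite{GTZ} solved explicitly the problem of a string with a Neumann control at one end and a tracking term on the normal derivative at the other, fixed end. They found that any positive weight on this term turns the periodic control of minimal norm into an exponential turnpike. They left the multidimensional case open, with the expectation that the turnpike is generic for controllable wave equations. Later work on hyperbolic equations includes one-dimensional systems \cite{GH}, slow turnpikes under weak observability \cite{HZ,ZT}, and multidimensional first-order systems satisfying dissipation estimates \cite{Yang}.

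In these works on hyperbolic equations, square integrable controls produce states of finite energy. For Neumann control this fails as soon as $d\geq2$: in general the state is only in $H^{2/3}$ \cite{LT,Tataru}. The loss comes from waves that are almost tangent to the boundary. To our knowledge, no exponential turnpike theorem was available for this problem.

\medskip

Let $\Omega\subset\R^d$, $d\geq2$, be bounded, connected and smooth. Write $\partial\Omega=\Gamma_0\cup\Gamma_1$, where $\Gamma_0$ and $\Gamma_1\neq\emptyset$ are disjoint unions of components. We consider the system
\begin{equation}\label{wave}
\partial_{tt}y=\Delta y\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma_0,\qquad \partial_\nu y=\beta u\ \text{ on }\Gamma_1,
\end{equation}
with $u\in L^2((0,T)\times\Gamma_1)$, and the observation
\[
\cC y=\big(\partial_\nu y|_{\Gamma_0},\ \alpha y|_{\Gamma_1},\ \alpha\,\partial_ty|_{\Gamma_1},\ \gamma y,\ \gamma\,\partial_ty\big),
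\]
measured in the $L^2$ norms. The weights $\alpha,\beta\in C^\infty(\Gamma_1)$ and $\gamma\in C^\infty(\overline\Omega)$ are real, and $|\alpha|\leq C|\beta|$. States and controls are complex-valued. The energy space is $X=V\times L^2(\Omega)$, where $V=\{y\in H^1(\Omega):y|_{\Gamma_0}=0\}$.

Given $\lambda\in(0,1)$ and $\by^0,\by^T\in X$, the problem $\OCP_\lambda^T$ is to minimize
\[
J_\lambda^T(u)=\int_0^T\Big((1-\lambda)\|\cC y(t)\|^2+\lambda\|u(t)\|_{L^2(\Gamma_1)}^2\Big)dt
\]
among the controls that steer $(y,\partial_ty)$ from $\by^0$ to $\by^T$. We call \emph{model problem} the case $\Gamma_0\neq\emptyset$, $\beta=1$, $\alpha=\gamma=0$. It is the exact analogue of the problem in \cite{GTZ}.

\medskip

Theorem \ref{thm1} establishes the exponential turnpike property, with a weight in the energy that vanishes on $\Gamma_1$. It covers all convex domains with positive curvatures under the geometric control condition (GCC) of \cite{BLR}, and a class of nonconvex domains. Theorem \ref{thm2} shows that, for the model problem under GCC, the unweighted energy estimate of the string is false, because optimal states leave the energy space. We do not prove that GCC alone implies the turnpike property in every nonconvex domain.

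\section{A general remark}

Controllability and observability do not suffice when the gain of the control is unbounded. Consider $q''+q=ku$ with $k\geq1$ and running cost $u^2+q'^2$. The controllability and observability constants are uniform in $k$. Since
\[
u^2+q'^2=(u+q')^2-k^{-1}(q^2+q'^2)',
\]
the optimal stabilizing feedback is $u=-q'$. The closed loop $q''+kq'+q=0$ has a decay rate of order $1/k$. A Neumann control acts on a wave that meets the boundary at a small angle $\theta$ with a gain of order $\theta^{-1/2}$. A proof must therefore use more of the structure of the wave equation.

We use a comparison argument, in the spirit of \cite{EGPZ}: optimal trajectories decay exponentially if every trajectory can be switched off at a price comparable to its current running cost. Multiplying by a cutoff $\chi(t)$ does not achieve this, because it creates the source $2\chi'\partial_ty$, and the cost does not bound the energy.

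We show instead that the excess energy is confined to the directions tangent to $\Gamma_1$, and that the cost does bound the wave operator of $\R\times\Gamma_1$ applied to the trace of $y$, at the relevant frequencies. We then add to the truncated state a multiple of the normal derivative of $y$. Its commutator with the wave operator is proportional to the curvature, and cancels the source. Its price is the boundary term just mentioned.

\section{The main results}

\subsection{Assumptions}

Let $r(x)=\operatorname{dist}(x,\Gamma_1)$. For $x\in\Gamma_1$ and $\eta$ tangent at $x$, let $\kappa(x,\eta)=\nabla^2r(x)(\eta,\eta)$. Thus $\kappa>0$ on an obstacle with positive curvatures, and $\kappa<0$ on the outer wall of a domain with positive curvatures. We identify tangent and cotangent vectors, and denote by $H$ the generator of the geodesic flow of $\Gamma_1$.

A \emph{ray} is a broken line in $\R^d$ that is reflected specularly where it meets $\Gamma_1$ transversally, and is straight elsewhere. In particular it passes through $\Gamma_0$. A ray is \emph{observed} if it reaches a point outside $\overline\Omega$, a point of $\Omega$ where $\gamma\neq0$, or a reflection point where $\alpha\neq0$. We require that this happen after finitely many reflections and before any tangency with $\Gamma_1$ at a positive time.

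\begin{itemize}
\item[(H0)] There is $T_0$ such that every state in $X$ can be steered to rest in time $T_0$ with finite cost.
\item[(H1)] For every $x\in\overline\Omega\setminus\Gamma_1$ and every unit vector $\xi$, at least one of the two rays issued from $(x,\pm\xi)$ is observed.
\item[(H2)] The functions $\kappa$, $H\kappa$ and $\gamma$ have no common zero on the unit bundle $S^*\Gamma_1$. Every maximal geodesic arc of $\Gamma_1$ on which $\kappa<0$ meets $\{\alpha\neq0\}\cup\{\gamma\neq0\}$.
\item[(H3)] Every complete geodesic of $\Gamma_1$ has a point where $\beta\kappa\neq0$.
\end{itemize}

Assumption (H1) excludes, in particular, rays that graze $\Gamma_1$ twice without being observed in between. Assumption (H3) is automatic if $\beta$ does not vanish, since $\Gamma_1$ contains no straight line.

We say that $\partial\Omega$ is of \emph{finite type} if it has no contact of infinite order with its tangent lines. In that case, a set satisfies GCC if every generalized ray of $\Omega$ meets it within a fixed time, at a nondiffractive point for a subset of the boundary \cite{BLR}. If $\{\beta\neq0\}$ satisfies GCC, then (H0) holds; see Section \ref{wp}.

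\subsection{The turnpike behavior}

\begin{theorem}\label{thm1}
Assume (H0)--(H3) and let $\lambda\in(0,1)$. There are $C,\mu>0$ such that, for all $T\geq T_0$ and $\by^0,\by^T\in X$, the problem $\OCP_\lambda^T$ has a unique solution $(y,u)$, and for every $t\in[0,T]$,
\begin{multline}\label{turnpike}
\int_t^{\min(t+1,T)}\Big(\|u\|_{L^2(\Gamma_1)}^2+\|\cC y\|^2\Big)dt'
+\int_\Omega\Big(|y(t)|^2+r^2|\nabla_{t,x}y(t)|^2\Big)dx\\
\leq C\Big(e^{-\mu t}\|\by^0\|_X^2+e^{-\mu(T-t)}\|\by^T\|_X^2\Big).
\end{multline}
\end{theorem}

\begin{corollary}\label{cor}
The estimate \eqref{turnpike} holds in each of the following cases.
\begin{enumerate}
\item The domain $\Omega$ is convex with positive principal curvatures, $\Gamma_1=\partial\Omega$, and both $\{\beta\neq0\}$ and $\{\alpha\neq0\}\cup\{\gamma\neq0\}$ satisfy GCC.
\item The problem is the model problem, $\Gamma_1$ is the boundary of one convex obstacle with positive principal curvatures, and (H0) holds.
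\end{enumerate}
\end{corollary}

Indeed, in the first case $\kappa<0$, and the generalized rays are the geodesics of $\Gamma_1$ and the broken lines with only transversal reflections. So GCC gives (H0)--(H3). In the second case $\kappa>0$, and one of any two opposite half-lines issued from a point outside the obstacle misses it.

\begin{remark}
The tracking term may be replaced by $\|\cC y-z_d\|^2$, for any time-independent square integrable target $z_d$. By \eqref{low} below, the static problem has a unique minimizer $(\bar y,\bar u)$. The time integral of the difference of two admissible pairs is a steady pair. Hence, by the static optimality condition, the linear term in the expansion of the cost around $(\bar y,\bar u)$ is the same for all admissible pairs. So \eqref{turnpike} holds for $(y-\bar y,u-\bar u)$, with $(\bar y,0)$ subtracted from the data.
\end{remark}

\subsection{Optimal states of infinite energy}

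\begin{theorem}\label{thm2}
Consider the model problem with $\lambda\in(0,1)$. Assume that (H0) holds, that $\partial\Omega$ is of finite type, and that some ray issued tangentially from $\Gamma_1$ enters $\Omega$ and is observed. The last condition holds whenever $\Gamma_0$ satisfies GCC.

Then there is $\ell>0$ with the following property. For every sufficiently large $T$, for $\by^T=0$, and for all $\by^0$ in a residual subset of $X$, the optimal state satisfies $(y(t),\partial_ty(t))\notin X$ for all $t$ in a residual subset of $(0,\ell)$.
\end{theorem}

The reason is that a wave passing just above the boundary can be cancelled by a very cheap control, at the price of a boundary layer of very large energy.

\subsection{Illustration}

Both theorems apply to the following planar model problem. For a large integer $n$, let
\[
D=\{|x|<1+n^{-1}\sin^2(\tfrac n2\arg x)\}.
\]
This is the unit disc with $n$ teeth, separated by $n$ contact points.

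On the wall of one tooth, $e\cdot\nu$ is bounded below by a positive constant for some unit vector $e$. A generalized ray of $D$ that stayed in the tooth would therefore have finite total turning, which is impossible in a bounded set. So a ray that avoids the open disc must pass tangentially through a contact point. It then meets $\partial D$ just before the next contact point, at height $O(n^{-2})$ above the circle, where the wall has a slope of order $n^{-1/2}$. There it is reflected into the disc.

By compactness, every generalized ray enters a slightly smaller disc $O$ within a fixed time. For $\Omega=D\setminus\overline O$ and $\Gamma_1=\partial O$, the optimal control thus has an exponential turnpike, while the generic optimal state leaves $X$.

\section{Proofs}

\subsection{Well-posedness}\label{wp}

For data in $L^2(\Omega)\times V'$ and $u\in L^2$, the system \eqref{wave} has a unique weak solution $y\in C([0,T];L^2)\cap C^1([0,T];V')$, which depends continuously on the data and on $u$. Its mollifications in time take values in $V$ and are smooth near $\Gamma_0$. Hence $\cC y$ is a distribution, and we set $J_\lambda^T=+\infty$ if it is not in $L^2$.

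Trajectories of finite cost can be concatenated at a state of $X$ without creating Dirac masses in $\cC y$. Indeed, near the junction time and in normal coordinates, $y$ solves a one-dimensional wave equation with values in $H^{-2}(\partial\Omega)$. Its data have finite energy and its source, the tangential Laplacian, is in $L^2$. So the traces of $\partial_ty$ and $\partial_\nu y$ are locally in $L^2_tH^{-2}$.

The pairs $(u,\cC y)$ of finite cost with given endpoints form a closed affine subspace of $L^2$. Under (H0) it is nonempty for $T\geq T_0$, by time reversal and superposition. Hence the minimizer exists, is unique and depends linearly on $(\by^0,\by^T)$. The open mapping theorem, applied at time $T_0$, gives
\begin{equation}\label{value}
\min J_\lambda^T\leq C\big(\|\by^0\|_X^2+\|\by^T\|_X^2\big),\qquad T\geq T_0 .
\end{equation}

With the feedback $u=-\beta\partial_ty$ and a source in $L^1_tL^2_x$, the energy identity bounds the state in $X$ and $\beta\partial_ty|_{\Gamma_1}$ in $L^2$. The usual hidden regularity estimate bounds $\partial_\nu y|_{\Gamma_0}$ in $L^2$. So these solutions have finite cost.

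If $\{\beta\neq0\}$ satisfies GCC, their energy decays exponentially in the absence of a source \cite{BLR}, and Russell's principle \cite{Russell} gives (H0). If $\Gamma_0=\emptyset$, this argument steers every state to a constant. Applying it to the solution $y=t$, then mollifying and differentiating in time, also steers the constant $1$ to $0$.

\subsection{Time-harmonic solutions near the Neumann boundary}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$ in $\Omega$ or in a collar of $\Gamma_1$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2(\Gamma_1)$. For $s\in\mathbb C$, an \emph{$s$-pair} is a pair $(y,u)\in V\times L^2(\Gamma_1)$ with $\Delta y=s^2y$ and $\partial_\nu y=\beta u$ on $\Gamma_1$. Its cost is
\[
\cJ_s(y,u)=|u|+\|\partial_\nu y\|_{L^2(\Gamma_0)}+(1+|s|)\big(|\alpha y|+\|\gamma y\|\big).
\]
For bounded $s$, Green's formula gives $\|y\|_{H^1}\lesssim\|y\|+|u|$. Under (H1) one of the sets $\Gamma_0$, $\{\alpha\neq0\}$, $\{\gamma\neq0\}$ is nonempty. Compactness and unique continuation then give
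\begin{equation}\label{low}
\|y\|_{H^1}\lesssim\cJ_s(y,u)\qquad\text{for $s$ in a bounded set.}
\end{equation}

We now take $s=\delta+i/h$, with $|\delta|\leq1$ and $h>0$ small. Negative frequencies follow by conjugation. We use the standard semiclassical calculus on $\Gamma_1$ \cite{Zworski}, with a quantization $\Op$ that makes real symbols self-adjoint. In Sections 4.2--4.4 \emph{a prime denotes $h\partial_r$}.

In a small collar $\{r<2r_0\}$ we have $dx=\varrho\,dr\,dS$, with $\varrho=1$ at $r=0$, and
\[
L:=\varrho^{1/2}h^2(\Delta-s^2)\varrho^{-1/2}=h^2\partial_r^2+R(r)-2i\delta h-\delta^2h^2 .
\]
Here $R(r)$ is a self-adjoint differential operator on $\Gamma_1$, with principal symbol
\[
\zeta_r=1-|\eta|_r^2=\zeta+2r\kappa+O(r^2),\qquad \zeta=1-|\eta|^2 .
\]
We write $\dot R=\partial_rR$. Note that $\{\zeta,a\}=-2Ha$.

Let $\varphi\in C_c^\infty([0,r_0))$ equal $1$ on $[0,r_0/2]$. Let $\Psi=\vartheta(R(0))$, where $\vartheta\in C_c^\infty(\R)$ equals $1$ on $[-3,2]$. For an $s$-pair, set
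\begin{gather*}
w=\varphi(r)\varrho^{1/2}y,\qquad v=\Psi w,\\
K=h\cJ_s(y,u),\qquad N=\|r^{1/2}y\|+\|w'\|,\qquad M=\|ry\|+h\|y\|.
\end{gather*}
Tangential operators of any order are bounded on the range of $\Psi$. With $k=\partial_r\varrho^{1/2}|_{r=0}$, the boundary condition reads
\begin{equation}\label{bc}
w'(0)-hkw(0)=-h\beta u .
\end{equation}

The next lemma needs no geometric assumption.

\begin{lemma}\label{basic}
The following estimates hold uniformly in $\delta$ and $h$.
\begin{itemize}
\item[(a)] $\|y\|\lesssim h^{-1/3}N$, $\ |w(0)|\lesssim h^{-2/3}N$, $\ |w'(0)|\lesssim K+h^{1/3}N$, and $M\lesssim N$.
\item[(b)] $Lv=hf$, where $\|f\|+\|f'\|+\|rw'\|\lesssim M$, and $|f(r)|\lesssim r|w(r)|$ for $r<r_0/2$.
\item[(c)] $\|w-v\|+\|w'-v'\|\lesssim h^{1/2}(K+N)$.
\item[(d)] $(Rv,Bv)=(v',Bv')+O(h^{1/3}(K+N)^2)$ for every tangential pseudodifferential operator $B$ depending smoothly on $r$.
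\item[(e)] $\|Rv\|+|R(0)v(0)|\lesssim K+N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\epsilon=h^{2/3}$ in the one-dimensional inequality $\|w\|^2\lesssim\epsilon^2\|\partial_rw\|^2+\epsilon^{-1}\|r^{1/2}w\|^2$. Then use $|w(0)|^2\leq2h^{-1}\|w\|\|w'\|$ and \eqref{bc}.

(b) Testing the equation with $r^2y$ gives
\begin{equation}\label{cacc}
\|r\,h\nabla y\|\lesssim M .
\end{equation}
We have $Lw=hf_0$, with $f_0$ supported in $r_0/2\leq r\leq r_0$, and $\|f_0\|+\|f_0'\|\lesssim M$ by interior elliptic regularity. Moreover $f=\Psi f_0+h^{-1}[R,\Psi]w$. The claims follow from $[R,\Psi]=[R-R(0),\Psi]=O(hr)$ and $[\dot R,\Psi]=O(h)$.

(c) The function $z=w-v$ satisfies $Lz=h(f_0-f)$ and takes values in the spectral subspace $\{R(0)\leq-3\}$. For small $r_0$, $\langle-Rz,z\rangle\geq\frac12|z|^2$. Testing with $z$ gives
\[
\|z'\|^2+\|z\|^2\lesssim hM\|z\|+h|w'(0)||z(0)|.
\]
We conclude with $h|z(0)|^2\leq\|z\|^2+\|z'\|^2$.

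(d) Write the equation as
\begin{equation}\label{ode}
v''+Rv=hF,\qquad F=f+(2i\delta+\delta^2h)v .
\end{equation}
Integration by parts gives
\[
(Rv,Bv)=(v',Bv')+h(v',(\partial_rB)v)+h\langle v'(0),Bv(0)\rangle+h(F,Bv).
\]
The last three terms are bounded by (a) and (b).

(e) The bound on $\|Rv\|$ is (d) with $B=R$. Next let $E(r)=|Rv|^2+\langle Rv',v'\rangle$. By \eqref{ode},
\begin{equation}\label{third}
\partial_rE=2\Re\langle Rv,\dot Rv\rangle+\langle\dot Rv',v'\rangle+2\Re\langle Rv',F\rangle .
\end{equation}
Integrate in $r$. The first term is $O((K+N)^2)$ by (d), and so is the second. The third is $O(\|v'\|(\|f\|+\|Rv\|))$. Since $|\langle Rv'(0),v'(0)\rangle|\lesssim(K+N)^2$, the bound on $R(0)v(0)$ follows.
\end{proof}

We shall need two more identities. Let $B$ be self-adjoint and independent of $r$, and set
\[
E_B=\langle Bv',v'\rangle+\Re\langle Rv,Bv\rangle,\qquad \Phi_B=\Im\langle v',Bv\rangle .
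\]
Then \eqref{ode} gives
\begin{align}
\partial_rE_B&=\Re\langle\dot Rv,Bv\rangle+h^{-1}\Re\langle[R,B]v,v'\rangle+2\Re\langle BF,v'\rangle,\label{EB}\\
\partial_r\Phi_B&=-h^{-1}\Im\langle Rv,Bv\rangle+\Im\langle F,Bv\rangle.\label{PB}
\end{align}

\subsection{A weighted observability inequality}

\begin{proposition}\label{obs}
Assume (H1) and (H2). There are $\delta_0,h_0\in(0,1)$ such that $N\lesssim K$ for every $s$-pair with $|\delta|\leq\delta_0$ and $h\leq h_0$.
\end{proposition}

Together with \eqref{low} and \eqref{cacc}, this gives
\begin{equation}\label{state}
\|y\|+|s|\|ry\|+\|r\nabla y\|+\|\varphi\,\partial_ry\|\lesssim\cJ_s(y,u),\qquad|\Re s|\leq\delta_0 .
\end{equation}
Related estimates, for Dirichlet sources on a concave boundary, are studied in \cite{DZ}.

\begin{proof}
Otherwise there is a sequence of pairs with $h\to0$, $\delta\to0$, $N=1$ and $K\to0$. We pass to subsequences freely. By Lemma \ref{basic}(a), the quantities $h\|y\|^2$, $h|w(0)|$ and $|v'(0)|$ tend to $0$.

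\medskip\noindent\emph{Step 1: there is no mass away from $\Gamma_1$.}
Extend $y$ by zero outside $\Omega$. Then $y$ and $h\nabla y$ are locally bounded in $L^2(\R^d\setminus\Gamma_1)$. Let $m$ be a semiclassical measure of $y$ over this open set. It is carried by $\{|\xi|=1\}$, and it vanishes outside $\overline\Omega$ and where $\gamma\neq0$.

Away from $\Gamma_1$ we have $(h^2\Delta+1)y=o(h)$. For such sequences with a Dirichlet condition, $\xi\cdot\partial_xm$ is a boundary term that depends linearly on the semiclassical measure of $h\partial_\nu y$; see \cite[Theorem 2.3]{GL} and \cite{Burq}. Here $h\partial_\nu y\to0$ in $L^2(\Gamma_0)$. Hence $\xi\cdot\partial_xm=0$ over $\R^d\setminus\Gamma_1$.

We next derive the reflection law at $\Gamma_1$, since $y$ need not be bounded in $L^2$ there. Let $B$ be self-adjoint, with principal symbol $b$, and microlocalized in a compact subset of $\{\zeta>0\}$. For $r\leq r_b$ small, $R$ is elliptic on this set. So Lemma \ref{basic}(e) and \eqref{EB} bound $E_B$ in $W^{1,1}(0,r_b)$, hence in $L^\infty(0,r_b)$. G\aa rding's inequality gives $E_{B^2}\geq c|Bv|^2-Ch|v|^2$. Therefore
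\[
\limsup\|Bv\|_{L^2(r<\epsilon)}\lesssim\epsilon^{1/2}
\]
for every such $B$. Also $\|f\|_{L^2(r<\epsilon)}\lesssim\epsilon^{1/2}$ by Lemma \ref{basic}(b). By \eqref{EB} and \eqref{PB}, the oscillations of $E_B$ and $\Phi_B$ on $[0,\epsilon]$ are thus $O(\epsilon^{1/2})+o(1)$.

By Lemma \ref{basic}(e), $Bv(0)$ is bounded, so $\Phi_B(0)\to0$. If $B$ is microlocalized over $\{\alpha\neq0\}$, then $Bv(0)\to0$ and $E_B(0)\to0$.

Along transversal rays near $\Gamma_1$, the invariant measure $m$ has an outgoing and an incoming part. They are products of arclength with measures $m^+$ and $m^-$ on $\{\zeta>0\}$. On $(0,r_b)$, the measures $\Phi_B\,dr$ and $E_B\,dr$ converge to the images under $r$ of $\xi_rb\,m$ and $2\xi_r^2b\,m$. As $r\to0$, the densities of these images tend to
\[
\int b\,d(m^+-m^-)\qquad\text{and}\qquad2\int\zeta^{1/2}b\,d(m^++m^-).
\]
Hence $m^+=m^-$, and both vanish over $\{\alpha\neq0\}$.

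Now (H1) gives $m=0$. So $y\to0$ in $L^2(r>\epsilon)$ for every $\epsilon>0$. Since $\|r^{1/2}y\|\leq1$, we get $M\to0$. In particular $f$, $rv$, $rv'$ and $rF$ tend to $0$ in $L^2$.

\medskip\noindent\emph{Step 2: the measures of the boundary layer.}
There are nonnegative measures $m_1,m_2$ of compact support on $T^*\Gamma_1$ such that
\[
(\Op(b)v',v')\to\int b\,dm_1,\qquad(r\Op(b)v,v)\to\int b\,dm_2 .
\]
Since $\|r^{1/2}Rv\|^2\lesssim\|Rv\|\|rv\|\to0$, the measure $m_2$ is carried by $\{\zeta=0\}=S^*\Gamma_1$. Since $\|\gamma v\|\lesssim K+h\|y\|\to0$, it vanishes where $\gamma\neq0$.

Insert \eqref{EB} in $\int\partial_r(rE_B)\,dr=0$, with $B=\Op(b)$. By Lemma \ref{basic}(d), $\int E_B\,dr\to2\int b\,dm_1$. Also $\Re(r\dot Rv,Bv)\to2\int\kappa b\,dm_2$, and the other terms are $O(\|rv\|+\|rF\|)$. Thus
\begin{equation}\label{virial}
m_1=-\kappa\,m_2 .
\end{equation}
In particular $m_2=0$ on $\{\kappa>0\}$. Moreover $\|Rv\|^2\to\int\zeta\,dm_1=0$, by Lemma \ref{basic}(d).

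The function $\alpha v$ satisfies \eqref{ode} with $F$ replaced by $\alpha F+h^{-1}[R,\alpha]v$. Apply \eqref{third} to it and integrate. The boundary term tends to $0$, because $|\alpha w(0)|$, $h|w(0)|$ and $|v'(0)|$ do. The last term is $O(\|f\|+\|Rv\|+h\|v\|)=o(1)$. By Lemma \ref{basic}(d), the first two terms tend to $6\int\kappa\alpha^2dm_1$. With \eqref{virial} we obtain
\begin{equation}\label{alpha}
\int\kappa^2\alpha^2\,dm_2=0 .
\end{equation}

\noindent\emph{Step 3: transport along the boundary.}
Integrate \eqref{PB} with $B=\Op(a\zeta)$, where $a\in C_c^\infty(T^*\Gamma_1)$ is real. We have $B=\Op(a)R+O(r)+O(h)$. By Lemma \ref{basic}(d,e), the quantities $|Bv(0)|$, $\|Bv\|$ and $(v,Bv)$ are bounded. As $v'(0)$, $f$ and $\delta$ tend to $0$, we get $h^{-1}\Im(Rv,Bv)\to0$. This means that $(\Op(\{\zeta_r,a\zeta\})v,v)\to0$. Now
\[
\{\zeta_r,a\zeta\}=\zeta_r\{\zeta_r,a\}+4r\,H(a\kappa)+O(r^2).
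\]
Lemma \ref{basic}(d) therefore gives $-2\int Ha\,dm_1+4\int H(a\kappa)\,dm_2=0$. By \eqref{virial},
\begin{equation}\label{transport}
\int(3\kappa\,Ha+2a\,H\kappa)\,dm_2=0 .
\end{equation}
Taking $a=|\kappa|^{-2/3}a_1$, with $a_1$ supported in $\{\kappa<0\}$, shows that $|\kappa|^{1/3}m_2$ is invariant under the geodesic flow in that open set. This is the wave counterpart of Lazutkin's adiabatic invariant \cite{Lazutkin}.

By Step 2, this invariant measure vanishes where $\alpha\neq0$ or $\gamma\neq0$. By (H2) it is zero. Hence $\kappa m_2=0$, and \eqref{transport} then gives $(H\kappa)m_2=0$. Since also $\gamma m_2=0$, (H2) yields $m_2=0$, and so $m_1=0$.

Thus $\|v'\|+\|r^{1/2}v\|\to0$. With Lemma \ref{basic}(c) and Step 1, this contradicts $N=1$.
\end{proof}

\subsection{Switching off a time-harmonic solution}

\begin{proposition}\label{cut}
Assume (H1)--(H3). There is $T_1$ such that, for every $s$-pair with $|\Re s|\leq\delta_0$, there is a smooth family $(Y(t),U(t))\in V\times L^2(\Gamma_1)$ with the following properties. It equals $(y,u)$ for $t\leq0$ and vanishes for $t\geq T_1$. It satisfies $\partial_\nu Y=\beta U$ on $\Gamma_1$. With $G=((s+\partial_t)^2-\Delta)Y$, for all $t$,
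\[
\|Y\|+\|G\|+\cJ_s(Y,U)+\cJ_s(\partial_tY,\partial_tU)\lesssim\cJ_s(y,u).
\]
The family is linear in $(y,u)$ and measurable in $s$.
\end{proposition}

\begin{proof}
On $\R\times S^*\Gamma_1$, let $I(t)=\int_0^t(\beta\kappa)^2\circ\exp(\sigma H)\,d\sigma$. Then $(\partial_t-H)I=(\beta\kappa)^2$. By (H3) and compactness, there are $T_1,\iota>0$ with $I\geq\iota$ for $t\geq T_1$. Choose a smooth function $\Theta$ equal to $1$ on $(-\infty,\iota/2]$ and to $0$ on $[\iota,\infty)$. Choose a smooth function $\chi(t)$ equal to $1$ for $t\leq0$ and to $0$ for $t\geq T_1$. Set
\[
a=\Theta(I)-\chi,\qquad b=-\beta\kappa\,\frac{d\Theta}{dI}(I).
\]
Extend $a$ and $b$ to symbols of compact support in $[0,T_1]\times T^*\Gamma_1$. By construction,
\begin{equation}\label{symbol}
e:=\partial_t\chi+(\partial_t-H)a+\beta\kappa b\quad\text{vanishes on }\{\zeta=0\}.
\end{equation}

For bounded $s$, take $(Y,U)=\chi(t)(y,u)$ and use \eqref{low}. For $s=\delta+i/h$, we have $N\lesssim K$ by Proposition \ref{obs}. With $A=\Op(a)$ and $B=\Op(b)$, put
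\[
Y=\chi y+\varrho^{-1/2}\big(Av+i\beta Bv'-z\big),
\]
where $z$ is a small correction defined next.

\medskip\noindent\emph{The boundary condition.}
By \eqref{bc}, at $r=0$,
\[
(h\partial_r-hk)Av=-h\beta A\Psi u+g,\qquad g=-h[A\Psi,\beta]u+h[A\Psi,k]w(0).
\]
Both $g$ and $h^2\Delta_{\Gamma_1}g$ are $O(hK)$ in $L^2(\Gamma_1)$. Let $z=\theta(r/h)g$, where $\theta\in C_c^\infty(\R)$ has value $0$ and derivative $1$ at the origin. Then $z$ cancels $g$, and $\|z\|+\|Lz\|\lesssim h^{3/2}K$. So $\partial_\nu Y=\beta U$, with
\[
hU=h\chi u+hA\Psi u-iBv''(0)+ihkBv'(0).
\]
By \eqref{ode} and Lemma \ref{basic}(a,b,e), $|v''(0)|\lesssim K$. Hence $h|U|\lesssim K$.

\medskip\noindent\emph{The tracking terms.}
Near $\Gamma_0$ we have $Y=\chi y$. Commuting the weights with $A\Psi$ gives
\[
\|\gamma Av\|\lesssim\|\gamma y\|+h\|y\|\lesssim K,\qquad|\alpha Av(0)|\lesssim|\alpha y|+h|w(0)|\lesssim K .
\]
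Also $\|v'\|+|v'(0)|\lesssim K$. These bounds, and the one on $U$, are unchanged by differentiation in $t$. The bound on $\|Y\|$ follows from Lemma \ref{basic}(a).

\medskip\noindent\emph{The source.}
We must show that $h^2G=O(hK)$ in $L^2$. Outside the collar this follows from $\|r^{1/2}y\|\lesssim K$. In the collar,
\[
h^2\varrho^{1/2}G=\big(-L+2ih\partial_t+2\delta h^2\partial_t+h^2\partial_t^2\big)\varrho^{1/2}Y .
\]
We use $Lv=hf$, $Lv'=hf'-h\dot Rv$ and $\|\varrho^{1/2}y-v\|\lesssim K$. The terms $hf$, $hf'$, $hv'$, $hrv$ and $h^2y$ are all $O(hK)$. Modulo such terms, the contributions of $\chi y$, $Av$ and $i\beta Bv'$ are, respectively,
\[
2ih(\partial_t\chi)v,\qquad2ih\Op((\partial_t-H)a)v,\qquad2ih\Op(\beta\kappa b)v .
\]
Their sum is $2ih\Op(e)v$. By \eqref{symbol}, $e$ is a smooth multiple of $\zeta$. Hence
\[
\|\Op(e)v\|\lesssim\|Rv\|+\|rv\|+h\|v\|\lesssim K .\qedhere
\]
\end{proof}

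\subsection{Proof of Theorem \ref{thm1}}

By linearity and time reversal, we may assume that $\by^T=0$. Extend the optimal pair by zero after $T$. Extend it before $0$ by a trajectory that starts from rest at time $-T_0$ and satisfies \eqref{value}. We obtain a solution on $\R$ with compact support. Its running cost $j=|u|^2+\|\cC y\|^2$ satisfies $\int_\R j\lesssim\|\by^0\|_X^2$.

Fix $0<\mu\leq2\delta_0$ and let $S=\int_\R e^{\mu t}j\,dt<\infty$. The constants below do not depend on $\mu$ or $T$. On the line $s=-\mu/2+i\tau$, the Laplace transforms $(\hat y(s),\hat u(s))$ are $s$-pairs. Plancherel's theorem gives
\begin{equation}\label{planch}
\int_\R\cJ_s(\hat y(s),\hat u(s))^2\,d\tau\lesssim S .
\end{equation}
Let $Y(t;s)$ be given by Proposition \ref{cut}, and define
\[
y_\sigma(t)=\frac1{2\pi}\int_\R e^{st}\,Y(t-\sigma;s)\,d\tau .
\]
Define $u_\sigma$ and $G_\sigma$ in the same way. The integrals are taken in the $L^2$ sense for each fixed value of $t-\sigma$.

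By Fubini's theorem, for almost every $\sigma$, the function $y_\sigma$ is a weak solution of \eqref{wave} with control $u_\sigma$ and source $G_\sigma$. It equals $y$ for $t<\sigma$ and vanishes for $t>\sigma+T_1$. Let
\[
n(\sigma)=\int_\sigma^{\sigma+T_1}\big(\|G_\sigma\|^2+|u_\sigma|^2+\|\cC y_\sigma\|^2\big)dt .
\]
Plancherel's theorem at fixed $t-\sigma$, Proposition \ref{cut} and \eqref{planch} give
\begin{equation}\label{n}
\int_\R e^{\mu\sigma}n(\sigma)\,d\sigma\lesssim S .
\end{equation}

Let $e_\sigma$ start from rest at time $\sigma$ and evolve with the source $G_\sigma$ and the feedback control $-\beta\partial_te_\sigma$ until time $\sigma+T_1$. Then steer it to rest in time $T_0$. By Section \ref{wp}, its total cost is $O(n(\sigma))$.

Set $T_2=T_0+T_1$. If $0\leq\sigma\leq T-T_2$, then $y_\sigma-e_\sigma$ is admissible for $\OCP_\lambda^T$ and coincides with the optimal pair up to time $\sigma$. Optimality gives $\int_\sigma^\infty j\lesssim n(\sigma)$. Since $j=0$ after $T$, we have for almost every $\sigma\geq0$
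\[
\int_\sigma^\infty j\,dt\leq Cn(\sigma)+\int_\sigma^{\sigma+T_2}j\,dt .
\]
Multiply by $\mu e^{\mu\sigma}$ and integrate over $\sigma>0$. By \eqref{n},
\[
\int_0^\infty(e^{\mu t}-1)\,j\,dt\leq C_1\mu S .
\]
Thus $S\leq\int_\R j+C_1\mu S$. Choosing $\mu\leq1/(2C_1)$, we get $S\lesssim\|\by^0\|_X^2$. This bounds the first integral in \eqref{turnpike}.

Finally, let $\rho$ be smooth, positive on $\overline\Omega\setminus\Gamma_1$, and equal to $r$ near $\Gamma_1$. The function $\rho y$ vanishes on $\partial\Omega$ and satisfies
\[
(\partial_{tt}-\Delta)(\rho y)=-2\nabla\rho\cdot\nabla y-y\Delta\rho .
\]
By \eqref{state} and \eqref{planch}, this source, $\rho y$ and $\nabla_{t,x}(\rho y)$ have squared norms $O(S)$ in $L^2(e^{\mu t}dt\,dx)$. The energy estimate for the Dirichlet problem on $(t-1,t)$ gives $\|\nabla_{t,x}(\rho y)(t)\|^2\lesssim e^{-\mu t}S$. Hardy's inequality $\|y\|\lesssim\|\nabla(\rho y)\|$ completes the proof. \qed

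\subsection{Proof of Theorem \ref{thm2}}

\noindent\emph{Step 1: the ray.}
Suppose that $\Gamma_0$ satisfies GCC. Follow a generalized ray from a glancing point of $\Gamma_1$ until its first nondiffractive point on $\Gamma_0$. After its last glancing point on $\Gamma_1$ it has finitely many reflections, because the boundary is of finite type. This part of it is an observed ray issued tangentially.

Given such a ray, choose coordinates in which it starts from $0$ in the direction $e_1$, and $\Omega$ is locally $\{x_d>\phi(x')\}$, with $\phi(0)=0$ and $\nabla\phi(0)=0$. By finite type, $\phi(te_1)\sim-ct^k$ as $t\to0^+$, for some $c>0$ and $k\geq2$. So this curve is strictly concave for small $t>0$, and its forward tangents there stay above it. Being observed is an open condition. After moving the origin along the curve and rotating, we may therefore assume that
\[
\phi(te_1)=-\tfrac12\kappa_0t^2+O(t^3),\qquad\kappa_0>0 .
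\]
Fix $\ell>0$ small. Let $\chi(x)$ be a cutoff supported in the chart and equal to $1$ near $\{te_1:|t|\leq\ell\}$.

\medskip\noindent\emph{Step 2: reduction to a uniform bound.}
Let $\by(t)=(y(t),\partial_ty(t))$ be the optimal state. The map $(\by^0,t)\mapsto\by(t)$ is continuous with values in $L^2\times V'$. So the sets $\{(\by^0,t):\|\by(t)\|_X\leq k\}$ are closed in $X\times(0,\ell)$. By the Kuratowski--Ulam theorem, it suffices to show that they have empty interior. If one does not, linearity gives an open interval $I\subset(0,\ell)$ and a constant $\Lambda$ such that
\begin{equation}\label{absurd}
\|\by(t)\|_X\leq\Lambda\|\by^0\|_X\qquad\text{for all }t\in I,\ \by^0\in X .
\end{equation}
Fix $t_0\in I$. We shall contradict \eqref{absurd} with a wave packet that grazes $\Gamma_1$ at time $t_0$.

\medskip\noindent\emph{Step 3: observation after the tangency.}
We use three classical facts about solutions of the wave equation.
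\begin{itemize}
\item If the Cauchy data are in $H^1\times L^2$, the solution is microlocally $H^1$ at nondiffractive boundary points \cite[Section 2]{BLR}.
\item Microlocal $H^1$ regularity propagates along generalized bicharacteristics under the homogeneous Dirichlet condition \cite[Section 3]{BLR}.
\item It propagates across a transversal reflection if the Neumann data are in $L^2$ \cite{Taylor}.
\end{itemize}
Consider the point $(t_0+\ell/2,\ \ell e_1/2)$ with the codirection $(-1,e_1)$. For large $T$, all nearby bicharacteristics are observed before time $T$. So every solution of finite cost is microlocally $H^1$ in a fixed conic neighborhood of this point. Let $\mathcal A$ be a pseudodifferential operator of order $0$ in $(t,x)$, microlocalized there and equal to the identity microlocally near the point. The closed graph theorem gives, for all such solutions,
\begin{equation}\label{micro}
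\|\mathcal A\nabla_{t,x}y\|_{L^2}\lesssim J_\lambda^T(u)^{1/2}+\|y\|_{L^2((0,T)\times\Omega)} .
\end{equation}

\noindent\emph{Step 4: the wave packet.}
We work at Fock's scale of diffraction. Fix $a\in\mathcal S(\R^{d-1})$ of unit $L^2$ norm, with $\hat a\in C_c^\infty$. For $\psi\in\mathcal S(\R)$, let
\[
W[\psi](t)=|D|^{-1}e^{-it|D|}\Big(h^{-\frac{d-1}4-\frac13}\,e^{ix_1/h}\,a(h^{-1/2}x')\,\psi(h^{-2/3}x_d)\Big),
\]
where $|D|=\sqrt{-\Delta}$ on $\R^d$. This is an exact free wave. Introduce
\[
Z=h^{-1/2}(x'-te_1),\qquad n=h^{-2/3}x_d,\qquad\tau=h^{-1/3}t,
\]
and the pointwise quantity $\mathcal W=h^{-1}|W|+|\nabla_{t,x}W|+h^{-1/3}|\partial_dW|$. For $\psi=\psi_0(\cdot-q)$, differentiation of the Fourier transform gives, for every $k$,
\begin{equation}\label{moments}
\Big\|\Big(1+|Z|+\frac{|n-q|}{1+|\tau|}\Big)^k\,\mathcal W(t)\Big\|_{L^2(\R^d)}\leq C_{k,\psi_0},
\end{equation}
uniformly in $q$, in $|t|\leq1$ and in small $h$. Indeed, in the frequencies dual to $Z$ and $n$, the derivatives of the phase $t(|\xi|-\xi_1)$ are $O(|t|)$ and $O(|\tau|)$ respectively, with polynomial growth.

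Fix $\psi_0$ of unit norm with $\hat\psi_0\in C_c^\infty$, and let $\psi_+=\psi_0(\cdot-q)$ with $q\geq6$. Let $\theta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
p=\chi(x)\,\theta\big(h^{-2/3}(x_d-\phi(x'))\big)\,W[\psi_+],\qquad|t|\leq\ell .
\]
Then $p(t)\in C_c^\infty(\Omega)$. Write $\Box=\partial_{tt}-\Delta$.

The regions $\{\chi\neq1\}$ and $\{|Z|>h^{-1/10}\}$ contribute $O(h^\infty)$ to $\Box p$. Elsewhere, $\theta\neq1$ implies $n\leq3-\kappa_0\tau^2/4$, and on that set
\[
|\Box p|\lesssim h^{-2/3}\big(|\partial_dW|+|x'||\nabla W|\big)+h^{-4/3}|W|\lesssim h^{-1/3}(1+|\tau|)\,\mathcal W .
\]
By \eqref{moments},
\[
\|\Box p(t)\|\leq C_k\,h^{-1/3}\frac{(1+|\tau|)^{k+1}}{(q+\tau^2)^k}+O(h^\infty).
\]
Given $\epsilon>0$, we fix $q$ so large that, for small $h$,
\begin{equation}\label{small}
\int_{-\ell}^{\ell}\|\Box p\|\,dt+\big\|\nabla_{t,x}(p-W[\psi_+])(0)\big\|_{L^2(\Omega)}\leq\epsilon .
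\end{equation}
For $t$ away from $0$, the functions $p-W[\psi_+]$ and $\Box p$ are $O(h^\infty)$ in every Sobolev norm, by \eqref{moments} and interpolation.

Take $\by^0=(p,\partial_tp)(-t_0)$. As $h\to0$, we have $\|\by^0\|_X^2\to2$, and $\by^0\to0$ in $L^2\times V'$.

\medskip\noindent\emph{Step 5: the packet can be cancelled cheaply.}
Let $\mathcal U=e^{i\partial_n^2/2}$. The functions $\mathcal U\psi_-$, with $\psi_-\in C_c^\infty((-\infty,0))$, are dense in $L^2(-\kappa_0/2,\infty)$. Indeed, if $g$ is supported in this half-line and orthogonal to them, then $\mathcal U^{-1}g$ vanishes on $(-\infty,0)$. Up to a unimodular factor, $\mathcal U^{-1}g$ is the Fourier transform of a function supported in a half-line. By the uniqueness theorem for Hardy spaces, $g=0$.

Choose $\psi_-$ so that $\psi=\psi_++\psi_-$ satisfies $\|\mathcal U\psi\|_{L^2(-\kappa_0/2,\infty)}\leq\epsilon$. The wave $\chi W[\psi]$ has three properties on the time interval $[0,h^{1/3}]$.

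First, at $t=0$ the rescaled domain tends to $\{n>0\}$. So $\chi W[\psi_-]$ has energy $o(1)$ in $\Omega$ at that time.

Second, at $t=h^{1/3}$ the rescaled domain tends to $\{n>-\kappa_0/2\}$, and the rescaled profile tends to $a\otimes\mathcal U\psi$ in $L^2$. So the state of $\chi W[\psi]$ has norm at most $2\epsilon+o(1)$ in $X$.

Third, by \eqref{moments} and $h^{2/3}\partial_dW[\psi]=W[\partial_n\psi]$, each of the functions $g=\partial_dW$ and $g=x_j\nabla W$, $j<d$, satisfies $\|g\|=O(h^{1/3})$ and $\|\partial_dg\|=O(h^{-1/3})$. The trace inequality $|\chi g|^2\lesssim\|g\|\|\partial_dg\|$ then gives
\[
\int_0^{h^{1/3}}|\partial_\nu(\chi W[\psi])|^2\,dt=O(h^{1/3}).
\]

Now apply the control $0$ on $(0,t_0)$, and the control $\partial_\nu(\chi W[\psi])(t-t_0)$ on $(t_0,t_0+h^{1/3})$. On these two intervals, the solution differs from $p(t-t_0)$ and from $\chi W[\psi](t-t_0)$, respectively, by solutions with homogeneous boundary conditions. By \eqref{small}, these differences have norm $O(\epsilon)$ in $X$, and their normal derivatives are $O(\epsilon)$ in $L^2$ on $\Gamma_0$.

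The state at time $t_0+h^{1/3}$ thus has norm $O(\epsilon)$, and we steer it to rest by \eqref{value}. For small $h$, the optimal pair therefore satisfies
\begin{equation}\label{cheap}
J_\lambda^T(u)^{1/2}+\|y\|_{L^2((0,T)\times\Omega)}\leq C\epsilon,
\end{equation}
with $C$ independent of $\epsilon$.

\medskip\noindent\emph{Step 6: contradiction.}
For the optimal state, consider the distributional pairing
\[
P(t)=\big(\nabla_{t,x}y(t),\nabla_{t,x}p(t-t_0)\big),\qquad0\leq t\leq t_0+\ell .
\]
We have $P(0)\to2$ and $dP/dt=(\partial_ty,\Box p(t-t_0))$. On $I$ we use \eqref{absurd} and \eqref{small}. Outside $I$, $\partial_ty$ is bounded in $V'$ and $\Box p=O(h^\infty)$ in $V$. Hence $|P(t)-2|\leq2\Lambda\epsilon+o(1)$, uniformly in $t$.

Let $\omega(t)\geq0$ be smooth, of integral one, and supported close to $t_0+\ell/2$. The operator $\mathcal A^*$ acts as the identity on $\omega(t)\nabla_{t,x}p(t-t_0)$, up to $O(h^\infty)$ in every Sobolev norm. By \eqref{micro} and \eqref{cheap},
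\[
\Big|\int\omega P\,dt\Big|\leq C\epsilon+o(1).
\]
Thus $2\leq(C+2\Lambda)\epsilon$, which is false for small $\epsilon$. \qed

\section{Conclusion}

The exponential turnpike of the Neumann-controlled string persists in every dimension under (H0)--(H3), although the system is not well posed in the energy space. It holds for the control, the tracking term and the energy away from the Neumann boundary. For the model problem with a boundary of finite type and GCC on both parts, the estimate of the full energy always fails when $d\geq2$.

Three questions remain open.

First, (H1) and (H2) are stronger than GCC in nonconvex domains. They exclude unobserved rays between two tangencies, unobserved gliding arcs, and degenerate inflections outside the interior tracking region. A wave may be created cheaply at one tangency and cancelled cheaply at the next, so we do not expect Proposition \ref{obs} to hold under GCC alone. We do not know whether the turnpike estimate for the control survives.

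Second, Theorem \ref{thm2} requires a tangent ray that leaves the boundary. In a convex domain with positive curvatures there is none, and the weight $r^2$ in \eqref{turnpike} may be unnecessary.

Third, Theorem \ref{thm2} concerns an initial time interval. We expect the energy to be infinite at arbitrarily late times as well, but this would require following the singularities of the optimal state through its reflections.

\end{document}
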